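# A SHARP AND ASYMPTOTICALLY NECESSARY CONDITION FOR THE VALUE OF DATA IN TWO-STAGE LIKELIHOOD ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Love and Bayraksan gave a sufficient condition for one more observation to lower the optimal cost of a two-stage likelihood robust linear program with finitely many scenarios. We find the weakest sufficient condition that can be read from the current solution. For each fixed program and $N$ i.i.d. observations, we prove that it is also necessary outside an event of probability $O(N^{-1/2})$. The earlier condition can miss a decrease with probability bounded away from zero. Over $T$ observations, our condition misses at most $1+\sqrt{(n-1)T}$ decreases in expectation, for every program with $n$ scenarios. This bound extends to nonconvex problems and to $\phi$-divergence balls with radius proportional to $1/N$. An allocation problem shows that, in the likelihood model, no sufficient condition based on the current solution has a better rate.

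## 1 INTRODUCTION AND MOTIVATION

A decision maker who estimates scenario probabilities from data can guard against estimation error by planning for the worst distribution that explains the data well. Likelihood robust optimization (Wang, Glynn, and Ye 2016) does this by considering every distribution whose likelihood is at least a fixed fraction of the maximum. The resulting plan can be conservative, so it is useful to know which new observations would lower its cost. Love and Bayraksan (2013) study this question for the two-stage likelihood robust linear program (LRLP-2). Suppose scenario $\omega$ accounts for $N_\omega$ of the $N$ observations and has worst-case probability $p_\omega$. Their Proposition 2, proved with a positive multiplier on the likelihood constraint, states that another observation of $\omega$ lowers the optimal cost if

$$p_\omega<\frac{N_\omega}{N+1}.\tag{1}$$

In this paper we determine how far (1) can be weakened, and we prove an asymptotic converse for the resulting condition.

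Likelihood regions belong to the family of $\phi$-divergence ambiguity sets studied by Ben-Tal et al. (2013). The closest work to ours is Love and Bayraksan (2016), which extends (1) to this family; see also Bayraksan and Love (2015). Those conditions are again sufficient ones, computed from the current solution. We know of no converse to them and no bound on how often they overlook a decrease.

Other work addresses neighboring questions. Lam (2019) and Duchi, Glynn, and Namkoong (2021) describe the robust optimal value on the scale $N^{-1/2}$, which is too coarse to give the sign of a one-step change. Rahimian, Bayraksan, and Homem-de-Mello (2019) ask which scenarios change the optimal value when their probability is forced to zero. Aigner et al. (2026) study the value of knowing the distribution before deciding.

Our results concern finitely many scenarios and a divergence radius $\rho/N$ with $\rho>0$ fixed. The probabilistic results assume i.i.d. observations. The contributions are as follows.

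(i) In LRLP-2, an observation lowers the optimal cost whenever its cost under the current decision is below the current optimal value. For observed scenarios and a positive multiplier, this reads $p_\omega<N_\omega/N$. No valid condition based on the current solution certifies more scenarios. We also give a version for $\phi$-divergences (Proposition 2).

(ii) In $T$ steps, the condition misses at most $1+\sqrt{(n-1)T}$ decreases in expectation, where $n$ is the number of scenarios. For linear programs we give a second bound that does not depend on $n$ (Proposition 3).

(iii) For each fixed two-stage linear program, with the likelihood or any other power divergence, the probability of a miss at sample size $N$ is $O(N^{-1/2})$. No uniqueness or nondegeneracy is assumed (Proposition 4).

(iv) For LRLP-2, these rates are optimal among valid conditions based on the current solution. Condition (1) can miss a positive fraction of the decreases indefinitely (Propositions 5 and 6).

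Section 2 states the model, and Section 3 gives its dual and bounds the effect of new data. Section 4 derives the condition, and Section 5 proves the converse results. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 FORMULATION

Let $X\subseteq\mathbb R^d$ be the set of decisions, and let $f_\omega:X\to\mathbb R$ be the cost in scenario $\omega=1,\dots,n$. In a *two-stage linear program*, $X$ is a polyhedron and

$$f_\omega(x)=\mathbf cx+\min\{\mathbf g^\omega y:\ D^\omega y=B^\omega x+\mathbf d^\omega,\ y\in\mathbb R^{d_2}_+\},$$

which we assume finite on $X$. We use this structure only where we say so.

Throughout, $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, and finite on $(0,\infty)$, with $\phi(1)=0$. Put $\kappa=\lim_{t\to\infty}\phi(t)/t$. We use the conventions $0\,\phi(w/0)=\kappa w$ and $0\cdot\infty=0$. For a count vector $\mathbf N=(N_\omega)$ with total $N\ge1$, the ambiguity set is

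$$\mathcal P(\mathbf N)=\Big\{p\ge0:\ \sum_\omega p_\omega=1,\ \ \sum_\omega N_\omega\,\phi\Big(\frac{Np_\omega}{N_\omega}\Big)\le\rho\Big\}.$$

The worst-case cost of a decision and the optimal value are

$$R_{\mathbf N}(x)=\max_{p\in\mathcal P(\mathbf N)}\sum_\omega p_\omega f_\omega(x),\qquad z(\mathbf N)=\min_{x\in X}R_{\mathbf N}(x).\tag{2}$$

We assume that the minimum is attained for every count vector. We write $\hat p_\omega=N_\omega/N$, and $e_\omega$ denotes a unit vector.

LRLP-2 is the two-stage linear case with $\phi(t)=t-1-\log t$. Its divergence constraint is $\sum_\omega N_\omega\log(\hat p_\omega/p_\omega)\le\rho$. Thus $\rho=\log(1/\gamma')$, where $\gamma'$ is the relative likelihood parameter of Love and Bayraksan (2013).

## 3 BASIC PROPERTIES

### 3.1 Dual Form

For $\lambda\ge0$ and $\mu\in\mathbb R$, define

$$G(c;\lambda,\mu)=\mu+\sup_{t>0}\{t(c-\mu)-\lambda\phi(t)\}.$$

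This function is nondecreasing in $c$ and takes values in $[c,\infty]$. The usual dual of the inner problem (Ben-Tal et al. 2013) can be written as

$$N R_{\mathbf N}(x)=\min_{(\lambda,\mu)\in\Lambda(x)}\Big\{\lambda\rho+\sum_\omega N_\omega G(f_\omega(x);\lambda,\mu)\Big\}.\tag{3}$$

Here $\Lambda(x)$ requires $\lambda\ge0$ and, if $\kappa<\infty$, also $\max_\omega f_\omega(x)\le\mu+\lambda\kappa$. The set $\Lambda(x)$ does not depend on the counts.

To verify (3), put $w=Np$ and attach $\mu$ to $\sum_\omega w_\omega=N$ and $\lambda$ to the divergence constraint. Each observed scenario contributes $N_\omega(G-\mu)$ to the dual function. For an unobserved scenario, $\kappa=\infty$ forces $w_\omega=0$, while $\kappa<\infty$ gives the restriction in $\Lambda(x)$. For an observed scenario, that restriction already follows from $G<\infty$. Since $\rho>0$, Slater's condition holds near $w=\mathbf N$. There is therefore no duality gap, and the minimum is attained.

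A *solution* at $\mathbf N$ consists of an optimal $x^*$, optimal multipliers $(\lambda,\mu)$ for $x^*$ in (3), and a worst-case distribution $p$ for $x^*$. Given a solution, we abbreviate

$$z=z(\mathbf N),\qquad f^*_\omega=f_\omega(x^*),\qquad G_\omega=G(f^*_\omega;\lambda,\mu).$$

For observed scenarios we put $\ell_\omega=p_\omega/\hat p_\omega$. If $\lambda>0$, the optimality conditions say that the divergence constraint is tight and that

$$\ell_\omega\in\arg\max_{t\ge0}\{t(f^*_\omega-\mu)-\lambda\phi(t)\}\qquad\text{whenever }N_\omega>0.\tag{4}$$

### 3.2 Bounds on the Effect of New Data

We compare three sets of scenarios:

$$\begin{aligned}
\mathcal D(\mathbf N)&=\{\omega:\ z(\mathbf N+e_\omega)<z(\mathbf N)\},\\
L&=\{\omega:\ G_\omega<z\},\\
\mathcal B(\mathbf N)&=\{\omega:\ N_\omega\ge1,\ z(\mathbf N)<z(\mathbf N-e_\omega)\}\qquad(N\ge2).
\end{aligned}$$

The set $\mathcal D$ contains the scenarios whose next observation lowers the cost. The set $\mathcal B$ contains those for which deleting an observation raises the cost. The set $L$ can be computed from the current solution.

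The next proof evaluates each problem at the solution of the other, as in the contamination bounds of Dupačová (1990). Love and Bayraksan (2013) also reuse the current solution, but they hold $\lambda/N$ fixed where we hold $\lambda$ fixed.

**Proposition 1** *Let $\mathbf K$ be a vector of new counts with total $K$. Take any solutions at $\mathbf N$ and $\mathbf N+\mathbf K$, and mark the latter with a plus sign. Then*

$$\frac1{N+K}\sum_\omega K_\omega(z-G_\omega)\ \le\ z-R_{\mathbf N+\mathbf K}(x^*)\ \le\ z-z^+\ \le\ \frac1N\sum_\omega K_\omega(z^+-G^+_\omega).\tag{5}$$

*Consequently, every solution at $\mathbf N$ satisfies*

$$\mathcal B(\mathbf N)\subseteq L\subseteq\mathcal D(\mathbf N),\tag{6}$$

*where the first inclusion is for $N\ge2$.*

*Proof.* The old multipliers remain feasible for $x^*$ after the counts change. By (3),

$$(N+K)R_{\mathbf N+\mathbf K}(x^*)\le Nz+\sum_\omega K_\omega G_\omega,$$

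which is the first inequality. The second holds because $z^+\le R_{\mathbf N+\mathbf K}(x^*)$. Using the new solution with the old counts gives

$$Nz\le(N+K)z^+-\sum_\omega K_\omega G^+_\omega,$$

where all terms are finite. This is the third inequality.

Taking $\mathbf K=e_\omega$ shows that $L\subseteq\mathcal D(\mathbf N)$. Applying the third inequality to the step from $\mathbf N-e_\omega$ to $\mathbf N$ shows that $\mathcal B(\mathbf N)\subseteq L$. □

## 4 THE VALUE OF DATA

To compare sufficient conditions, we must say what information they use. Fix $\phi$ and $\rho$. A *rule* assigns a set of scenarios to the data $(\mathbf N,x^*,f^*,\lambda,\mu,p)$. It is *valid* if this set lies in $\mathcal D(\mathbf N)$ for every two-stage linear program and every solution. Condition (1), applied when $\lambda>0$, is a valid rule.

Define

$$L^\star=\{\omega:\ R_{\mathbf N+e_\omega}(x^*)<z\}.$$

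By (3), membership in $L^\star$ is decided by a convex problem in two variables. No second-stage problem has to be solved again.

**Proposition 2**

*(a) We have $L\subseteq L^\star\subseteq\mathcal D(\mathbf N)$, and every valid rule returns a subset of $L^\star$.*

*(b) For $\phi(t)=t-1-\log t$,*

$$L^\star=\{\omega:\ f_\omega(x^*)<z\}.\tag{7}$$

*If also $\lambda>0$, then $L=L^\star$, and an observed scenario belongs to this set if and only if*

$$p_\omega<\frac{N_\omega}{N}.\tag{8}$$

*Observing such a scenario lowers the optimal cost by at least $\frac{\lambda}{N+1}\log(\hat p_\omega/p_\omega)$.*

*(c) Consider the power divergence $\phi(t)=(t^\theta-\theta t+\theta-1)/(\theta(\theta-1))$ with $\theta\neq0$, read as $t\log t-t+1$ at $\theta=1$. If $\lambda>0$, an observed scenario belongs to $L$ if and only if*

$$p_\omega<\frac{N_\omega}{N}\Big(1+\frac{\theta^2\rho}{N}\Big)^{1/\theta}.$$

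*Proof.* (a) The inclusions follow from (5). Consider the two-stage linear program with $X=\{x^*\}$ and scenario costs $f^*_\omega$. It has the same solution data as the given problem, and its set $\mathcal D(\mathbf N)$ is $L^\star$. A valid rule must therefore return a subset of $L^\star$ on these data.

(b) Suppose $f^*_\omega\ge z$. The function $(a,w)\mapsto a\phi(w/a)$ is subadditive and vanishes at $(1,1)$. Hence $(Np+e_\omega)/(N+1)$ lies in $\mathcal P(\mathbf N+e_\omega)$. Its expected cost is $(Nz+f^*_\omega)/(N+1)\ge z$, so $\omega\notin L^\star$.

For the reverse inclusion in (7), first let $\lambda=0$. Then (3) gives $z=\mu\ge\max_\omega f^*_\omega$. Every distribution in the compact set $\mathcal P(\mathbf N+e_\omega)$ puts positive mass on $\omega$. Thus $f^*_\omega<z$ implies $\omega\in L^\star$.

Now let $\lambda>0$. Then

$$G(c;\lambda,\mu)=\mu-\lambda\log\Big(1-\frac{c-\mu}{\lambda}\Big),$$

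with value $+\infty$ for $c\ge\mu+\lambda$. For observed scenarios, (4) gives

$$\frac1{\ell_\omega}=1-\frac{f^*_\omega-\mu}{\lambda},\qquad G_\omega=\mu+\lambda\log\ell_\omega.\tag{9}$$

The tight constraint reads $\sum_\omega N_\omega\log\ell_\omega=-\rho$, so (3) yields $z=\mu$. It follows that $G_\omega<z$ exactly when $f^*_\omega<z$, for every scenario. This proves (7) and $L=L^\star$. The remaining claims follow from (9) and (5).

(c) For observed scenarios, (4) gives $G_\omega=\mu+\lambda(\ell_\omega^\theta-1)/\theta$. This includes the case $\ell_\omega=0$, which can occur only for $\theta>1$. We have $\kappa=1/(1-\theta)$ for $\theta<1$ and $\kappa=\infty$ otherwise. The tight constraint and $\sum_\omega p_\omega=1$ therefore give

$$\sum_{\omega:N_\omega>0}N_\omega(\ell_\omega^\theta-1)=\theta(\theta-1)\rho.$$

By (3), $z=\mu+\lambda\theta\rho/N$. Hence $G_\omega<z$ if and only if $(\ell_\omega^\theta-1)/\theta<\theta\rho/N$, which is the stated condition. □

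When $\lambda>0$, condition (8) always certifies at least one scenario, because $\sum_\omega N_\omega\log\ell_\omega<0$. In contrast, Love and Bayraksan (2013) report that (1) certifies none in their water model when $\gamma'$ is close to one.

A scenario outside $L^\star$ can still lower the cost, but only through a change of decision. The next section shows that this is rare.

## 5 ASYMPTOTIC ANALYSIS

Let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution $q$, whose support has $k\le n$ scenarios. Let $\mathbf C_N$ and $\hat p^N$ be the counts and the empirical distribution after $N$ observations, and put $z_N=z(\mathbf C_N)$. Let $L_N$ be the set $L$ for any solution chosen on the basis of $\xi_1,\dots,\xi_N$.

By (6), our condition never announces a decrease falsely. Its only possible error is a *miss*. Define

$$m_N=\mathbb P(z_{N+1}<z_N,\ \xi_{N+1}\notin L_N),\qquad M_T=\sum_{N=1}^Tm_N.$$

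Since $L\subseteq L^\star$, the upper bounds on misses below also hold for $L^\star$, and hence for (7).

### 5.1 The Number of Misses

We combine (6) with a leave-one-out symmetry argument of the kind used by Mak, Morton, and Wood (1999) and Bousquet and Elisseeff (2002). We also use a standard uniform bound (Devroye and Lugosi 2001, Chapters 3 and 4). If a class $\mathcal A$ of sets has Vapnik–Chervonenkis (VC) dimension at most $V$, with $V\ge1$, then

$$\mathbb E\sup_{A\in\mathcal A}|\hat p^N(A)-q(A)|\le C_0\sqrt{V/N}\tag{10}$$

for an absolute constant $C_0$.

**Proposition 3**

*(a) For every problem (2) and every $q$,*

$$M_T\le1+\sqrt{(k-1)T}\quad\text{for all }T,\qquad\limsup_{T\to\infty}\frac{M_T}{\sqrt T}\le\sqrt{\frac{2(k-1)}{\pi}}.$$

*(b) If each $f_\omega$ is a maximum of at most $J$ affine functions on $X$, then*

$$M_T\le1+C\sqrt{(d+1)\log(3J)\,T}$$

*for an absolute constant $C$. For a two-stage linear program, one can take $J=2^{d_2}$.*

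*Proof.* Let $\mathcal A$ consist of the sets $\{\omega:f_\omega(x)<u\}$ with $x\in X$ and $u\in\mathbb R$. Let $\Delta_N$ be the left side of (10) for this class. Since $G$ is nondecreasing in $c$, we have $L_N\in\mathcal A$.

The observation $\xi_{N+1}$ is independent of $L_N$, and $L_N\subseteq\mathcal D(\mathbf C_N)$. Hence

$$m_N=\mathbb P(z_{N+1}<z_N)-\mathbb E\,q(L_N).$$

The event $z_{N+1}<z_N$ is the event $\xi_{N+1}\in\mathcal B(\mathbf C_{N+1})$. Given $\mathbf C_{N+1}$, the last observation has distribution $\hat p^{N+1}$. The first inclusion in (6) now gives

$$\mathbb P(z_{N+1}<z_N)=\mathbb E\,\hat p^{N+1}(\mathcal B(\mathbf C_{N+1}))\le\mathbb E\,\hat p^{N+1}(L_{N+1})\le\mathbb E\,q(L_{N+1})+\Delta_{N+1}.$$

Summing over $N$, the terms $\mathbb E\,q(L_N)$ telescope, and

$$M_T\le1+\sum_{N=2}^{T+1}\Delta_N.\tag{11}$$

(a) By the Cauchy–Schwarz inequality, $\sum_\omega\sqrt{q_\omega(1-q_\omega)}\le\sqrt{k-1}$. Therefore

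$$\Delta_N\le\frac12\sum_\omega\mathbb E|\hat p^N_\omega-q_\omega|\le\frac12\sqrt{\frac{k-1}{N}}.$$

The first claim follows from $\sum_{N=2}^{T+1}N^{-1/2}\le2\sqrt T$. For the second, the central limit theorem and uniform integrability give $\sqrt N\,\mathbb E|\hat p^N_\omega-q_\omega|\to\sqrt{2q_\omega(1-q_\omega)/\pi}$, and we sum in the same way.

(b) Suppose $\mathcal A$ shatters $V\ge d+1$ scenarios. Their memberships are determined by which of $VJ$ functions $a(x)-u$, with $a$ affine, are negative. After a small decrease of $u$, each such pattern occurs in an open cell of an arrangement of $VJ$ hyperplanes in $\mathbb R^{d+1}$. Counting cells gives

$$2^V\le\Big(\frac{eVJ}{d+1}\Big)^{d+1}.$$

With $v=V/(d+1)$, this reads $2^v\le evJ$. Since $ev\le3\cdot2^{v/2}$, we obtain $V\le2(d+1)\log_2(3J)$. The bound follows from (10) and (11).

In a two-stage linear program, the second-stage dual polyhedron has at most $2^{d_2}$ minimal faces. Choosing one point from each expresses $f_\omega$ on $X$ as a maximum of at most $2^{d_2}$ affine functions. □

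Part (a) does not depend on $X$, the costs, $\phi$, or $\rho$. In particular, it allows integer variables in either stage.

### 5.2 A Single Sample Size

Proposition 3 controls $m_N$ on average. No bound on $m_N$ itself can tend to zero uniformly over problems. To see this, take the LRLP-2 with $X=[0,1]$, $f_1(x)=ax$, $f_2(x)=1-x+ax$, and $q=(1,0)$. Then $z_N=\min\{a,1-e^{-\rho/N}\}$. If $1-e^{-\rho/(N+1)}<a<1-e^{-\rho/N}$, then $L_N$ is empty and $m_N=1$.

For a fixed problem, however, we can bound $m_N$ at every sample size. Call a set or function *definable* if it is described by a first-order formula over the reals built from $+$, $\times$, $<$, $\exp$, and real constants. Two-stage linear programs, the likelihood divergence, all power divergences, and the variation distance are definable. This structure is o-minimal (Wilkie 1996), which has the following consequences (van den Dries 1998).

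* **(O1)** A definable function of one variable is continuously differentiable, monotone, and of constant sign for all large arguments.
* **(O2)** A definable family of nonempty sets has a definable selection.
* **(O3)** The boundary of a definable set has Lebesgue measure zero. The sets in a definable family have a uniformly bounded number of connected components.

Fox, Kwan, and Spink (2021) use o-minimality to bound the probability that a random sum falls in a set containing no line segment. We need a bound for a set that is disjoint from one of its translates.

**Proposition 4** *Suppose $X$, the functions $f_\omega$, and $\phi$ are definable, as they are in every LRLP-2. Then $m_N=O(N^{-1/2})$, with a constant that depends on the problem and on $q$.*

*Proof.* If $k=1$, the counts are deterministic, and (6) shows that no miss occurs after the first decrease. So let $\nu=k-1\ge1$. Label the support of $q$ as $1,\dots,k$, hold all other counts at zero, and fix $\omega\le k$.

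Extend $z$ to real count vectors, with an infimum in (2), and put

$$E=\{\mathbf N\in\mathbb R^k_+:\ N\ge2,\ N_\omega\ge1,\ z(\mathbf N+e_\omega)<z(\mathbf N),\ z(\mathbf N)\ge z(\mathbf N-e_\omega)\}.$$

This set is definable, and its definition shows that

$$\mathbf N\in E\ \Longrightarrow\ \mathbf N+e_\omega\notin E.\tag{12}$$

By (6), a miss of $\omega$ at $N\ge2$ requires that $\mathbf C_N\in E$ or that $\omega$ is still unobserved. The latter has probability $(1-q_\omega)^N$. It suffices to show that $\mathbb P(\mathbf C_N\in E)=O(N^{-1/2})$.

Let $\zeta(v)=v/(1+|v|)$. To a vector $\mathbf N$ with total $s$, assign the coordinates

$$v_i=\frac{N_i-sq_i}{\sqrt s},\qquad u_i=\zeta(v_i),\qquad i=1,\dots,\nu.$$

The pair $(s,u)$ determines $\mathbf N$. Let $E_s\subseteq(-1,1)^\nu$ be the set of $u$ for which $\mathbf N\in E$. Distances below are in the maximum norm.

*Step 1: $E_s$ contains no large ball.* Let $\beta(s)$ be the supremum of the radii of balls contained in $E_s$, or zero if there are none. We claim that $\beta(s)=O(s^{-1/2})$.

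By (O1), we may assume that $\beta(s)>0$ for all large $s$. By (O2), there is a definable curve $b(s)$ such that $E_s$ contains the ball of radius $\beta(s)/2$ about $b(s)$. Each $b_i$ is bounded and eventually monotone. Its absolute derivative is thus integrable at infinity, and by (O1) it is eventually nonincreasing. Consequently,

$$\frac s2|b_i'(s)|\le|b_i(s)-b_i(s/2)|\le2,$$

and $\|b(s+1)-b(s)\|=O(1/s)$.

Let $\mathbf N\in E$ have coordinates $(s,b(s))$, and let $\mathbf N+e_\omega$ have coordinates $(s+1,\tilde u)$. Adding $e_\omega$ replaces $v_i$ by

$$\sqrt{\frac{s}{s+1}}\;v_i+\frac{\mathbf 1\{i=\omega\}-q_i}{\sqrt{s+1}}.$$

Both $|\zeta'(v)|$ and $|v\zeta'(v)|$ are at most one, so $\|\tilde u-b(s)\|=O(s^{-1/2})$. By (12), $\tilde u\notin E_{s+1}$. Hence $\beta(s+1)/2\le\|\tilde u-b(s+1)\|=O(s^{-1/2})$, as claimed.

*Step 2: few grid cubes meet $E_N$.* We use Vitushkin's counting argument; see Yomdin and Comte (2004). Choose $C_1$ so that $h=C_1N^{-1/2}>2\beta(N)$ for all large $N$. The boundary $Y$ of $E_N$ is compact and has measure zero. Some translate of the grid $h\mathbb Z^\nu$ therefore has no vertex in $Y$.

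By the choice of $h$, no closed grid cube is contained in $E_N$. So every cube that meets $E_N$ also meets $Y$. For such a cube, take a face $F$ of least dimension $j$ that meets $Y$, allowing the cube itself. Then $j\ge1$, and $Y\cap F$ lies in the relative interior of $F$. It is thus both open and closed in $Y\cap\operatorname{aff}F$, and it contains a connected component of that set.

Different faces in the same affine subspace give different components. By (O3), each subspace has $O(1)$ components, uniformly in $N$ and in the subspace. There are $O(h^{j-\nu})$ grid subspaces of dimension $j$ that meet $[-1,1]^\nu$, and each face belongs to at most $2^\nu$ cubes. Summing over $j\ge1$, only $O(h^{1-\nu})$ cubes meet $E_N$.

*Step 3: each cube has small probability.* Let $Z_1,\dots,Z_k$ be independent Poisson variables with means $Nq_i$. For a count vector $\mathbf N$ with total $N$,

$$\mathbb P(\mathbf C_N=\mathbf N)=\frac{\prod_{i\le k}\mathbb P(Z_i=N_i)}{\mathbb P(\sum_iZ_i=N)}\le C_2\prod_{i\le\nu}\mathbb P(Z_i=N_i).$$

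Here we used $\max_a\mathbb P(Z_k=a)=O(N^{-1/2})$ and $\mathbb P(\sum_iZ_i=N)\sim(2\pi N)^{-1/2}$.

The image of a nondegenerate normal variable under $\zeta$ has a bounded density. By the Berry–Esseen theorem, $\zeta((Z_i-Nq_i)/\sqrt N)$ lies in any interval of length $h$ with probability $O(h+N^{-1/2})=O(h)$, uniformly over intervals. Each cube therefore has probability $O(h^\nu)$. With Step 2, this gives $\mathbb P(\mathbf C_N\in E)=O(h)$. □

For every fixed LRLP-2, we conclude that the equivalence

$$z_{N+1}<z_N\quad\Longleftrightarrow\quad f_{\xi_{N+1}}(x^*_N)<z_N$$

holds with probability $1-O(N^{-1/2})$, where $x_N^*$ is the current optimal decision. The implication from right to left always holds.

### 5.3 The Probability of a Decrease

Love and Bayraksan (2013) also give an approximate lower bound on the probability of a decrease. Our results provide a consistent estimate of it. Let

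$$\pi_N=\mathbb P(z_{N+1}<z_N\mid\xi_1,\dots,\xi_N),$$

and let $N_L$ be the number of past observations that lie in $L_N$.

**Corollary 1** *For $0<\delta<1$, with probability at least $1-\delta$,*

$$\pi_N\ge\frac{N_L}{N}-\frac12\sqrt{\frac{n-1}{N}}-\sqrt{\frac{\log(1/\delta)}{2N}}.$$

*Under the assumptions of Proposition 4, $\mathbb E|\pi_N-N_L/N|=O(N^{-1/2})$.*

*Proof.* We have $\pi_N\ge q(L_N)$ and $N_L/N=\hat p^N(L_N)$. Changing one observation changes $\sup_{A\in\mathcal A}|\hat p^N(A)-q(A)|$ by at most $1/N$. By the bounded differences inequality, this supremum exceeds $\Delta_N+t$ with probability at most $e^{-2Nt^2}$. This proves the first claim. The nonnegative variable $\pi_N-q(L_N)$ has mean $m_N$, so $\mathbb E|\pi_N-N_L/N|\le m_N+\Delta_N$. □

## 6 APPLICATION TO AN ALLOCATION PROBLEM AND LOWER BOUNDS

This section concerns LRLP-2.

### 6.1 A Lower Bound for All Valid Rules

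One unit of water is to be divided among $k\ge2$ districts, so $X$ is the unit simplex in $\mathbb R^k$. In scenario $\omega\in\{1,\dots,k\}$, only district $\omega$ needs water, and $f_\omega(x)=-x_\omega$. In an additional scenario $0$, no district needs water, and $f_0(x)=0$. The true distribution is uniform on $\{1,\dots,k\}$.

**Proposition 5** *Let $M'_T$ be the expected number of misses of any valid rule on this problem at sample sizes $1,\dots,T$. If $k\ge3$, then*

$$\liminf_{T\to\infty}\frac{M'_T}{\sqrt T}\ge\Big\lfloor\frac{k-1}{2}\Big\rfloor\sqrt{\frac{2}{\pi(k-1)}}\;\mathbb P(\chi^2_{k-2}<2\rho).$$

*If $k=2$ and $0<\lceil\rho\rceil-\rho<1/2$, then $\liminf_{T\to\infty} M'_T/\sqrt T\ge\sqrt{2/\pi}$.*

*Proof.* We first solve the problem. Put

$$S=\sum_{\omega=1}^kN_\omega\log\frac{kN_\omega}{N},\qquad\tau=\frac1k e^{-(\rho-S)/N}.$$

Suppose that $S<\rho$ and that every district has been observed. The likelihood constraint is $\prod_{\omega\ge1}p_\omega^{\hat p_\omega}\ge\tau$. The distribution $p^*=(1-k\tau,\tau,\dots,\tau)$ satisfies it, so $R_{\mathbf N}(x)\ge-\tau$ for all $x$. The arithmetic–geometric mean inequality gives equality at $x=(\hat p_1,\dots,\hat p_k)$. Hence $z=-\tau$.

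This optimal decision is unique. For any optimal $x$, the distribution $p^*$ minimizes $\sum_{\omega\ge1}p_\omega x_\omega$ over the ambiguity set. Since $p^*_0>0$, the Lagrange condition forces $x_\omega$ to be proportional to $N_\omega$. By Proposition 2, a valid rule can therefore certify scenario $1$ only if $N_1>N\tau$.

Next we locate the misses. Fix an integer $j$ and consider counts with $N-kN_1=j$. The following error terms are uniform for $0\le S<\rho$. Since $kN\tau=N-(\rho-S)+O(1/N)$,

$$k(N\tau-N_1)=j-(\rho-S)+O(1/N).\tag{13}$$

Let $S^+$ be the value of $S$ after another observation of scenario $1$. We have $S^+-S=\log k+\psi(N_1)-\psi(N)$, where

$$\psi(a)=(a+1)\log(a+1)-a\log a=1+\log(a+\tfrac12)+O(a^{-2}).$$

It follows that

$$N(S^+-S)+(\rho-S)=\frac{k-1}{2}-j+(\rho-S)+O(1/N).\tag{14}$$

If $S^+<\rho$, the formula $z=-\tau$ shows that the cost decreases exactly when the left side of (14) is positive. Define the open set

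$$U_j=\Big\{w<\rho:\ 0<j-(\rho-w)<\frac{k-1}{2}\Big\}.$$

Suppose $S$ lies in a fixed compact subset of $U_j$ and $N$ is large. Then $S^+<\rho$, and both (13) and (14) are positive. So scenario $1$ lowers the cost, and no valid rule certifies it.

Finally, we count these events. Along $N\equiv j\pmod k$, Stirling's formula gives

$$\mathbb P(N-kN_1=j)\sim\frac{k}{\sqrt{2\pi(k-1)N}}.\tag{15}$$

Given this event, the other $k-1$ counts are uniform multinomial, and they are all positive with probability tending to one. Moreover,

$$S=\sum_{\omega=2}^kN_\omega\log\frac{(k-1)N_\omega}{N-N_1}+O(1/N).$$

By Wilks' theorem, $S$ converges conditionally in distribution to $W=\chi^2_{k-2}/2$, where $W=0$ if $k=2$. Exhaust $U_j$ by open sets with compact closure in $U_j$. The conditional probability that scenario $1$ lowers the cost and lies outside $L^\star$ then has lower limit at least $\mathbb P(W\in U_j)$.

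The sum of (15) over $N\le T$ with $N\equiv j\pmod k$ is asymptotic to $\sqrt{2T/(\pi(k-1))}$. The events for different $j$ are disjoint. The same calculation applies to each district, and each is observed next with probability $1/k$. Hence

$$\liminf_{T\to\infty}\frac{M'_T}{\sqrt T}\ge\sqrt{\frac{2}{\pi(k-1)}}\sum_j\mathbb P(W\in U_j).$$

For $k\ge3$, the variable $W$ has a density. The interval $(\rho-W,\rho-W+(k-1)/2)$ thus contains at least $\lfloor(k-1)/2\rfloor$ integers almost surely, which proves the first claim. For $k=2$, the hypothesis says that $0\in U_{\lceil\rho\rceil}$. □

Love and Bayraksan (2013) recommend $2\rho=\chi^2_{n-1,1-\alpha}$, and here $n=k+1$. With this choice, $\mathbb P(\chi^2_{k-2}<2\rho)\ge1-\alpha$. For odd $k$, the asymptotic upper bound of Proposition 3(a) is then within a factor $2/(1-\alpha)$ of the lower bound.

For $k=2$ and $\alpha=0.05$, we have $\rho=\log20\approx2.996$, so the second claim applies. The two bounds then coincide, and $M_T\sim\sqrt{2T/\pi}$. Proposition 5 also shows that $O(N^{-1/2})$ cannot be replaced by $o(N^{-1/2})$ in Proposition 4.

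### 6.2 Comparison with the Earlier Condition

Conditions (1) and (8) differ only in a denominator, but their miss probabilities can have different orders. Let $\Phi$ be the standard normal distribution function.

**Proposition 6** *Let $X$ be a single point. Let three scenarios have costs $-1,0,1$ and true probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, where $0<\varepsilon<1/2$. Condition (7) never misses a decrease. The miss probability of (1) has lower limit at least*

$$(1-2\varepsilon)\Big[\Phi\Big(\frac{1}{\sqrt{2\rho}}-\sqrt{2\rho}\Big)-\Phi\big(-\sqrt{2\rho}\big)\Big]>0.$$

*Proof.* With a single decision, $L^\star=\mathcal D(\mathbf N)$, which proves the first claim.

Almost surely, all three scenarios are eventually observed. From then on $z<1$. The proof of Proposition 2(b) shows that $\lambda>0$ and that (9) holds with $\mu=z$. Thus $\ell_\omega-1=\ell_\omega(f^*_\omega-z)/\lambda$.

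The tight constraint $\sum_\omega N_\omega\phi(\ell_\omega)=\rho$ forces $\ell_\omega\to1$, and hence $z\to0$. Put $\sigma^2=2\varepsilon$, and let $\bar f$ be the sample mean cost. Since $\phi(t)\sim(t-1)^2/2$ at $t=1$, almost surely

$$\rho=(1+o(1))\frac{N\sigma^2}{2\lambda^2},\qquad z-\bar f=\sum_\omega\hat p_\omega(\ell_\omega-1)(f^*_\omega-z)=(1+o(1))\frac{\sigma^2}{\lambda}.$$

By the central limit theorem, $Nz/\lambda$ converges in distribution to a normal variable with mean $2\rho$ and variance $2\rho$.

The zero-cost scenario has $1/\ell_\omega=1+z/\lambda$. It lowers the cost exactly when $z>0$, and it satisfies (1) exactly when $Nz/\lambda>1$. It is therefore missed whenever $0<Nz/\lambda\le1$, which gives the bound. □

## 7 CONCLUSION AND FUTURE WORK

In LRLP-2, comparing a scenario's current cost with the optimal value is the best valid test for a decrease that uses only the current solution. For each fixed program with i.i.d. data, the test is correct with probability $1-O(N^{-1/2})$, and this rate is optimal among valid rules. The dual form of the test applies to $\phi$-divergences and to nonconvex problems, where it misses at most $1+\sqrt{(n-1)T}$ decreases in expectation over $T$ observations.

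Several questions remain. Our lower bounds cover only the likelihood divergence, and the best constant in Proposition 3(a) is not determined for general $k$ and $\rho$. The constant in Proposition 4 is not explicit. Rules that reuse earlier solutions or cuts from a decomposition algorithm have more information than those considered here, and it would be useful to know whether they can miss less often.

## REFERENCES

Aigner, K.-M., M. Betz, F. Rösel, and L. Weidner. 2026. "The value of information and the distributionally robust solution". arXiv:2612.39687.

Bayraksan, G., and D. Love. 2015. "Data-driven stochastic programming using phi-divergences". In *Tutorials in Operations Research*, 1–19. INFORMS.

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen. 2013. "Robust solutions of optimization problems affected by uncertain probabilities". *Management Science* 59:341–357.

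Bousquet, O., and A. Elisseeff. 2002. "Stability and generalization". *Journal of Machine Learning Research* 2:499–526.

Devroye, L., and G. Lugosi. 2001. *Combinatorial Methods in Density Estimation*. Springer.

Duchi, J., P. Glynn, and H. Namkoong. 2021. "Statistics of robust optimization: A generalized empirical likelihood approach". *Mathematics of Operations Research* 46:946–969.

Dupačová, J. 1990. "Stability and sensitivity analysis for stochastic programming". *Annals of Operations Research* 27:115–142.

Fox, J., M. Kwan, and H. Spink. 2021. "Geometric and o-minimal Littlewood–Offord problems". arXiv:2106.04894.

Lam, H. 2019. "Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization". *Operations Research* 67:1090–1105.

Love, D., and G. Bayraksan. 2013. "Two-stage likelihood robust linear program with application to water allocation under uncertainty". In *Proceedings of the 2013 Winter Simulation Conference*.

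Love, D., and G. Bayraksan. 2016. "Phi-divergence constrained ambiguous stochastic programs for data-driven optimization". Technical report, Optimization Online.

Mak, W.-K., D. Morton, and R. K. Wood. 1999. "Monte Carlo bounding techniques for determining solution quality in stochastic programs". *Operations Research Letters* 24:47–56.

Rahimian, H., G. Bayraksan, and T. Homem-de-Mello. 2019. "Identifying effective scenarios in distributionally robust stochastic programs with total variation distance". *Mathematical Programming* 173:393–430.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wang, Z., P. Glynn, and Y. Ye. 2016. "Likelihood robust optimization for data-driven problems". *Computational Management Science* 13:241–261.

Wilkie, A. J. 1996. "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function". *Journal of the American Mathematical Society* 9:1051–1094.

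Yomdin, Y., and G. Comte. 2004. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.
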